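# When Can Demonstrations Replace Online Imitation Learning? The Role of Repetition Beyond Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Gai, Kim, Liu and Risteski proved that offline imitation learning (IL) from $N$ demonstrations has error $\Omega(\min\{1,C\log|\Pi|/N\})$ when a perfect expert covers a perfect student with density ratio $C$. We ask what offline IL can actually achieve under these hypotheses. The answer is governed by the number $k$ of responses collected *per prompt*. For every $C>2$ and every fixed $k$, the minimax error does not vanish as the number $n$ of prompts grows. For large $C$ and large deterministic student classes, we determine the limiting minimax error exactly: it is $\operatorname{sech}^2(m_\star/\sqrt C)$, for an explicit $m_\star$ of order $\min\{k,\sqrt{k\log(n/\log|\Pi|)}\}$. Learning therefore becomes possible at $k\asymp\sqrt C$, when the best student's response is still absent from the data at almost every prompt of the hard instances. The optimal learner estimates an *online* IL objective from repetition counts, using a Chebyshev shaping function.

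## 1 Introduction

A small model distilled from a strong expert can often reproduce only a few of the expert's ways of solving a problem. Zhang et al. [1] identified this misspecification as a reason why online IL can outperform offline IL even at horizon one. Their offline lower bound concerns a clean situation. The expert is always correct, and some student policy is covered by the expert with density ratio at most $C$. They show that every learner with $N$ independent demonstrations has worst-case error $\Omega(\min\{1,C\log|\Pi|/N\})$.

They give no offline upper bound. It is natural to expect that misspecification simply multiplies the required data by $C$, since a $1/C$ fraction of the demonstrations can be regarded as coming from the good student.

This expectation is false. A student whose response has expert probability $1/C$ at every prompt is always correct. A student whose response has expert probability $1/2$ at a $2/C$ fraction of prompts, and zero elsewhere, may be almost always wrong. The two agree with a single demonstration equally often. An online learner tells them apart by querying the expert's probabilities. An offline learner needs several responses to the *same* prompt.

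We therefore study $n$ prompts with $k$ responses each. The obvious method takes $k\gtrsim C$, so that the good student's response usually appears in the data. The true threshold is $\sqrt C$, and the whole transition has a closed form. Our contributions are as follows.

1. With $k$ fixed, the minimax error for deterministic students tends to zero if and only if $C\le2$. For unrestricted stochastic students and $C\ge2$, no choice of $n$ and $k$ makes it small (Section 4).
2. For deterministic students we determine the minimax error at large $C$, with sharp constants. We also show that the best choice of $k$ requires $\Theta(C\log|\Pi|\,\varepsilon^{-1}\log(1/\varepsilon))$ demonstrations in total for error $\varepsilon$ (Section 5.2).
3. We attain the optimal error through the online objective of [1], estimated without any online query (Section 5.3). Scoring rules that always prefer a more frequently demonstrated response need $k\gtrsim C$ (Section 5.1).

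## 2 Preliminaries

Logarithms are natural, and $[M]=\{1,\dots,M\}$. We write $T_m$ for the Chebyshev polynomial of degree $m$, and $b_{j,k}(p)=\binom kjp^j(1-p)^{k-j}$. For a signed measure $\nu$, the total mass of $|\nu|$ is $\|\nu\|$. The squared Hellinger distance is $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is subadditive over products, and it satisfies $D_{\rm TV}\le H$ and $H^2\le\sum(P-Q)^2/(P+Q)$.

### 2.1 Problem Setting

We use the contextual bandit model of [1], with finite sets $\mathcal X$ of prompts and $\mathcal Y$ of responses. An instance consists of a prompt distribution $\mathcal D$, a reward $r:\mathcal X\times\mathcal Y\to[0,1]$ and an expert $\pi^{\rm e}$. The value of a policy is $V(\pi)=\mathbb E_{x\sim\mathcal D,\,y\sim\pi(\cdot|x)}\,r(x,y)$. The learner knows the student class $\Pi$ and never observes rewards.

**Definition 1 (Covered instance).** An instance is *$C$-covered* if $V(\pi^{\rm e})=1$ and some $\pi^\star\in\Pi$ satisfies $\pi^\star(y|x)\le C\pi^{\rm e}(y|x)$ for all $x,y$.

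This implies $V(\pi^\star)=1$, so these are the hypotheses of [1, Theorem 1]. The hard class in that theorem is deterministic, and **our student classes are deterministic unless stated otherwise**. Coverage then reads $\pi^{\rm e}(\pi^\star(x)|x)\ge1/C$.

### 2.2 Imitation Learning

**Offline imitation learning.** The learner sees independent prompts $x_1,\dots,x_n\sim\mathcal D$, each with $k$ independent responses from $\pi^{\rm e}(\cdot|x_i)$. Let $N_i(y)$ count the occurrences of $y$ among the responses to $x_i$. The model of [1] is the case $k=1$.

**Definition 2 (Minimax risk).** For $K\ge2$,
$$\mathfrak R(n,k,C,K)=\sup_{\mathcal X,\,\mathcal Y,\,|\Pi|\le K}\ \inf_{\text{learner}}\ \sup_{C\text{-covered instances}}\mathbb E\,[1-V(\hat\pi)].$$
The learner may be randomized and may output any policy, inside or outside $\Pi$.

The risk is nonincreasing in $n$ and in $k$.

**Online imitation learning.** The online learner of [1] queries $\pi^{\rm e}(y|x)$ at responses of its choice. For a shaping function $f$, it maximizes
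$$J_f(\pi)=\mathbb E_{x\sim\mathcal D,\,y\sim\pi(\cdot|x)}\,f(\pi^{\rm e}(y|x)).\tag{1}$$

**Remark 1 (Large prompt spaces).** As usual for bounds in terms of $\log|\Pi|$, the risk places no restriction on $|\mathcal X|$ or $|\mathcal Y|$. Our hard instances have so many prompts that none is likely to be drawn twice.

## 3 Related Work

**Offline and online IL.** Under realizability, log-loss behavior cloning is statistically optimal even among online methods [2]. Separations are known for misspecified students [1], for noisy experts over long horizons [3], and under value realizability [4]. Liu, Wei and Zimmert [5] compare types of teacher feedback when the goal is small reverse KL. With a verifier, Rajaraman et al. [6] reduce the $\widetilde O(C\log|\Pi|/\varepsilon)$ cost of rejection sampling by adaptive data selection. For demonstrations alone under Definition 1, the best previous result we know is the lower bound of [1].

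**Multiple correct answers.** Joshi et al. [7] learn from one correct demonstration per prompt when the *reward* lies in a known finite class. Chakraborty and Ma [8] study several learner responses at test time in that model. Here the reward is unrestricted.

**Binomial mixtures.** Our methods come from this literature. Wu and Yang [9] use Chebyshev polynomials and moment matching to separate zero from small probabilities in support-size estimation. Their sample-complexity constants differ by a factor of about six. Vinayak et al. [10] bound the Bernstein coefficients of Chebyshev polynomials through a generating function, and Lemma 3 refines that approach. Polyanskiy, Suresh and Wu [11] combine complex analysis with Hellinger bounds for mixtures.

The closest recent analysis is by Zhang and Amini [12], on LLM ensembling. For a problem with two models and two answers, they find an identification floor and the effective degrees $\sqrt{k\log n}$ and $k$, and obtain rates up to constants. The new ingredients here are bounds that lose neither a power of $k$ nor a constant in the exponent, and a lower-bound construction in which many competing responses share one unit of probability. Our shaping function also occurs as the success probability of fixed-point quantum search [13].

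## 4 More Prompts Suffice Only Up to Coverage Two

We first check whether collecting more prompts is enough.

> **Theorem 1.** Let $n,k\ge1$ and $K\ge2$.
>
> (a) If $C\le2$, then $\mathfrak R(n,k,C,K)\le\sqrt{2\log K/n}$.
>
> (b) If $C>2$, then
> $$\mathfrak R(n,k,C,K)\ge\tfrac14\operatorname{sech}^2\!\Big(k\operatorname{artanh}\tfrac1{\sqrt{C-1}}\Big).$$
>
> (c) If stochastic classes are allowed in Definition 2, the risk is at least $1-1/\min\{K,\lfloor C\rfloor\}$.

The proof is in Appendix A.2. Neither lower bound depends on $n$. In particular, the minimax error in the offline model of [1] does not tend to zero once $C>2$. When $K\le C$, the bound in (c) equals the guarantee obtained by ignoring the data and choosing a random student.

The obstacle is the absence of expert probabilities.

**Proposition 1.** Suppose that $k=1$ and each demonstration $(x_i,y_i)$ comes with the number $\pi^{\rm e}(y_i|x_i)$. Then some learner has expected error at most $2\sqrt{C\log K/n}$ on every $C$-covered instance.

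The proof, by importance weighting, is in Appendix A.5. We next determine how well repetition substitutes for these probabilities.

## 5 Repetition as a Substitute for Expert Probabilities

### 5.1 Limitations of Monotone Scores

A natural learner gives score $s_j$ to a response demonstrated $j$ times and picks the student with the highest average score. Counting agreements ($s_j=j$) and accepting any demonstrated response ($s_j=\mathbf 1[j\ge1]$) are examples.

**Proposition 2.** Let $s_0\le\dots\le s_k$ and $2k<C$. There is a $C$-covered instance with two students in which a student of error $1-2k/C$ maximizes the expected score.

The proof is in Appendix A.5. To succeed with $k\ll C$, a scoring rule must sometimes count repetition *against* a response.

### 5.2 The Minimax Risk of Offline IL

For $t\in[0,1]$, let
$$I(t)=\sup_{\lambda>0}\,(t\lambda-\log\cosh\lambda)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t).$$
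Put $\ell=\log(n/\log K)$. When $\ell>0$, define the *effective degree*
$$m_\star=\max\{m\in[0,k]:\ 2kI(m/k)\le\ell\}.$$
Since $t^2/2\le I(t)\le t^2\log2$,
$$\min\Big\{k,\sqrt{\tfrac{k\ell}{2\log2}}\Big\}\le m_\star\le\min\{k,\sqrt{k\ell}\}.\tag{2}$$
Moreover, $m_\star=k$ when $n\ge4^k\log K$, and $m_\star\sim\sqrt{k\ell}$ when $\ell/k\to0$.

> **Theorem 2 (Sharp minimax risk).** For every $\delta\in(0,1)$ there is $c>0$ such that, whenever $K\ge2$, $C\ge1/c$, $\ell\ge1/c$ and $1\le k\le cC\ell$,
> $$(1-\delta)\operatorname{sech}^2\!\Big(\frac{(1+\delta)m_\star}{\sqrt C}\Big)\ \le\ \frac{\mathfrak R(n,k,C,K)}{1-1/K}\ \le\ (1+\delta)\operatorname{sech}^2\!\Big(\frac{(1-\delta)m_\star}{\sqrt C}\Big).$$

Thus, if $C,\ell\to\infty$ and $m_\star/\sqrt C\to t<\infty$, the risk is $(1-1/K)\operatorname{sech}^2t+o(1)$. If instead $m_\star/\sqrt C\to\infty$ with $k=o(C\ell)$, then $\log(1/\mathfrak R)\sim2m_\star/\sqrt C$.

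For example, fix $\varepsilon\in(0,1)$, put $t_\varepsilon=\operatorname{arcosh}(\varepsilon^{-1/2})$, and let $C,K\to\infty$.

| Prompts available | Least $k$ achieving error $\varepsilon$ |
|---|---|
| Unlimited | $(1+o(1))\,t_\varepsilon\sqrt C$ |
| $\ell\to\infty$ and $\ell=o(\sqrt C)$ | $(1+o(1))\,t_\varepsilon^2\,C/\ell$ |

For $k=o(\sqrt C)$ the error tends to one, however many prompts there are. With $C^{\Theta(1)}\log K$ prompts, the threshold has order $C/\log C$.

The lower bound starts from two nearly indistinguishable laws for the expert's probability of a response. One is bounded away from zero, and the other has a large atom at zero. We combine many copies by stick-breaking, which occasionally violates coverage. A second polynomial extrapolation then removes the violations without making the hypotheses easier to distinguish. See Appendix A.3.

**The total number of demonstrations.** Elementary arguments give, for all parameters,
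$$\tfrac1{16}\min\Big\{1,\frac{\log K}n\Big\}\le\mathfrak R(n,k,C,K)\le2e^{-k/C}+\frac{2\log K}n.\tag{3}$$
So $\mathfrak R\asymp\log K/n$ when $k\ge C\ell>0$. Together with Theorem 2, this determines the best use of a sampling budget.

> **Theorem 3.** There are constants $C_0,\varepsilon_0>0$ such that, for $C\ge C_0$, $0<\varepsilon\le\varepsilon_0$ and $K\ge2$,
> $$\min\{nk:\ \mathfrak R(n,k,C,K)\le\varepsilon\}\ \asymp\ \frac{C\log K}{\varepsilon}\log\frac1\varepsilon .$$

Grouping demonstrations by prompt thus recovers the rate in [1] up to a logarithm, and the logarithm is necessary. Both (3) and Theorem 3 are proved in Appendix A.5.

### 5.3 An Optimal Shaping Function

**A motivating example.** Let $C\ge3$ be an integer, and let the students be the constant policies on $\mathcal Y=[C]$. The expert gives a hidden response $\sigma$ probability $1/C$ at every prompt. It puts the remaining mass on one other response, chosen uniformly and independently for each prompt. Only these two responses are correct.

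With $k=1$ and distinct prompts, the demonstrations are uniform on $[C]$ and reveal nothing about $\sigma$. With $k=2$, the response $\sigma$ appears *exactly once* with probability $C-1$ times that of any other response. It is identified by how rarely the expert repeats it.

**Estimating the online objective offline.** Any polynomial $f$ of degree at most $k$ can be written as $f=\sum_js_jb_{j,k}$. Given $x_i$, the count $N_i(y)$ is binomial with parameters $k$ and $\pi^{\rm e}(y|x_i)$. Hence
$$\widehat J_f(\pi)=\frac1n\sum_{i=1}^n\sum_y s_{N_i(y)}\,\pi(y|x_i)\tag{4}$$
is unbiased for the online objective (1). We choose
$$f_m(p)=1-\frac{1+T_m\big(\frac{C+1-2Cp}{C-1}\big)}{1+T_m\big(\frac{C+1}{C-1}\big)}.$$
Here $s_0=f_m(0)=0$, so (4) involves only demonstrated responses. For $m=k=3$ and $C\to\infty$, responses seen once, twice and three times receive scores $3$, $-2$ and $1$.

**Finite-sample guarantee.** The following bound allows stochastic students, imperfect experts and partial coverage.

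> **Theorem 4.** Let $\Pi$ be any class of at most $K$ policies, let $\pi^\star\in\Pi$, and take any instance. Let $C>1$, $\ell>0$, $\delta\in(0,1)$, and let $m$ be an integer with $0\le m\le(1-\delta)m_\star$. A maximizer $\hat\pi$ of $\widehat J_{f_m}$ over $\Pi$ satisfies
> $$\begin{aligned}\mathbb E[1-V(\hat\pi)]\le{}&\operatorname{sech}^2\frac m{\sqrt C}+\sqrt{\frac8\delta}\Big(\frac{\log K}n\Big)^{\delta/2}\\&+m^2\big(1-V(\pi^{\rm e})\big)+\Pr_{x\sim\mathcal D,\,y\sim\pi^\star}\Big[\pi^{\rm e}(y|x)<\frac1C\Big].\end{aligned}$$

The second line vanishes on covered instances with deterministic students. To gain the factor $1-1/K$ in Theorem 2, the learner chooses at random among all students with a sufficiently high score. See Appendix A.4.

## 6 Conclusion and Discussion

Under the hypotheses of [1], access to expert probabilities decides whether the error can vanish at all with one response per prompt. For deterministic students, repeated demonstrations replace that access to a precisely measurable extent. They let the learner estimate online objectives with polynomial shaping of degree about $m_\star$, and in the range of Theorem 2 no other use of the data does asymptotically better.

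Several questions remain. In the window $cC\ell<k<C\ell$, the bounds (3) give only $\mathfrak R=(\log K/n)^{\Theta(1)}$. Theorem 3 assumes equally many responses at every prompt. For stochastic students with bounded entropy, we do not determine the risk. Finally, our results are statistical and do not address the cost of optimizing (4).

## A Proofs and Additional Results

Throughout, $\gamma=1/C$.

### A.1 Tools

Let $\Phi(z)=|z|+|1-z|$ for $z\in\mathbb C$. For $\lambda>0$, the set $E_\lambda=\{\Phi\le\cosh\lambda\}$ is the filled Bernstein ellipse of $[0,1]$ with parameter $e^\lambda$. We use three classical facts.

- **(F1)** (Bernstein and Markov; [14, Ch. 4].) If $g$ has degree at most $m$ and $|g|\le1$ on $[0,1]$, then $|g|\le e^{m\lambda}$ on $E_\lambda$ and $|g'|\le2m^2$ on $[0,1]$.
- **(F2)** (Achieser; [15, §§94–95].) If $g$ is a real polynomial with $|g|\le B$ on $E_\lambda$, then some polynomial of degree at most $m$ approximates it uniformly on $[0,1]$ within $\frac8\pi Be^{-(m+1)\lambda}\le3Be^{-m\lambda}$.
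- **(F3)** ([16, Lemma 17.5.1].) If $0<j<k$ and $p=j/k$, then $b_{j,k}(p)\ge(8kp(1-p))^{-1/2}$.

For $a\in(0,1)$, put $\Gamma_m(a)=T_m\big(\frac{1+a}{1-a}\big)$. Since $\frac{1+a}{1-a}=\cosh(2\operatorname{artanh}\sqrt a)$,
$$\Gamma_m(a)=\cosh(2m\operatorname{artanh}\sqrt a),\qquad\frac2{1+\Gamma_m(a)}=\operatorname{sech}^2(m\operatorname{artanh}\sqrt a).\tag{5}$$

**Lemma 1 (Chebyshev extrapolation).** For $m\ge1$ and $a\in(0,1)$, there are nodes $t_0,\dots,t_m\in[a,1]$ and weights $\alpha_j$ such that $g(0)=\sum_j\alpha_jg(t_j)$ whenever $\deg g\le m$, and $\sum_j|\alpha_j|=\Gamma_m(a)$. The positive and negative parts of
$$\nu_{m,a}=\delta_0-\sum_j\alpha_j\delta_{t_j}$$
each have mass $(1+\Gamma_m(a))/2$.

*Proof.* Let $Q(t)=T_m\big(\frac{1+a-2t}{1-a}\big)$, and take $a=t_0<\dots<t_m=1$ with $Q(t_j)=(-1)^j$. The Lagrange weights $\alpha_j=\prod_{l\ne j}\frac{t_l}{t_l-t_j}$ have sign $(-1)^j$. Thus $\sum|\alpha_j|=\sum\alpha_jQ(t_j)=Q(0)$. The last claim holds because $\nu_{m,a}$ has total mass zero. ∎

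Let $\Delta$ be the set of probability vectors $(p_0,p_1,\dots,p_M)$. For a finitely supported signed measure $\Lambda$ on $\Delta$, let $P_\Lambda=\int\operatorname{Mult}(k,p)\,d\Lambda(p)$ be the induced measure on count vectors.

**Lemma 2 (From priors to instances).** Let $2\le M\le K$. Suppose that finitely supported probability measures $\Lambda_1,\dots,\Lambda_M$ on $\Delta$ satisfy, for all distinct $i,j\in[M]$,
$$\Lambda_i(p_i\ge\gamma)=1,\qquad\Lambda_i(p_j=0)\ge\eta,\qquad H^2(P_{\Lambda_i},P_{\Lambda_1})\le h.$$
Then $\mathfrak R(n,k,C,K)\ge\eta\big(1-\frac1M-\sqrt{2he^\ell\log M}\big)$.

*Proof.* Let $d=\lfloor\log K/\log M\rfloor\ge\log K/(2\log M)$, and let $S$ be a large integer. Take $\mathcal D$ uniform on $\mathcal X=[d]\times[S]$, and $\mathcal Y=[M]\sqcup\mathcal Z$ with $|\mathcal Z|=S$. The students are $\pi_\sigma(b,s)=\sigma_b$ for $\sigma\in[M]^d$. There are at most $K$ of them.

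Draw $\sigma$ uniformly. Independently for each prompt $x=(b,s)$, draw $p(x)\sim\Lambda_{\sigma_b}$ and a uniform $z(x)\in\mathcal Z$. The expert gives probability $p_j(x)$ to $j\in[M]$ and $p_0(x)$ to $z(x)$. The reward is the indicator of the expert's support. Every such instance is $C$-covered by $\pi_\sigma$.

Consider the $n$ training prompts and one test prompt. Modify the experiment by drawing a fresh pair $(p,z)$ at each of these $n+1$ draws. The two experiments can be coupled to agree unless a prompt repeats, which has probability at most $(n+1)^2/S$.

In the modified experiment, let $(b,s)$ be the test prompt and $\hat y$ the learner's response. Given $\sigma$, the test prompt and $\hat y\ne\sigma_b$, the reward is zero with probability at least $\min\{\eta,1-1/S\}$.

Now condition on the test prompt and on all coordinates of $\sigma$ except $\sigma_b$. Let $\mathbb P_i$ be the law of the training data when $\sigma_b=i$. A training prompt has first coordinate $b$ with probability $1/d$. Only then does the law of its responses depend on $i$, and it does so only through the count vector. Hence $H^2(\mathbb P_i,\mathbb P_1)\le nh/d\le2he^\ell\log M$, and
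$$\Pr(\hat y=\sigma_b)=\frac1M\sum_i\mathbb P_i(\hat y=i)\le\frac1M+\sqrt{2he^\ell\log M}.$$
The worst-case risk is at least the average risk. Letting $S\to\infty$ finishes the proof. ∎

### A.2 Proof of Theorem 1

**(a)** Let $J(\pi)=\mathbb E_x\pi^{\rm e}(\pi(x)|x)$. Maximize its empirical version $\widehat J$, the rate of agreement with the first demonstration.

The response $\pi^\star(x)$ has expert probability at least $1/2$, so no response is more likely. For $\mathcal D$-almost every $x$, a response with reward below one has expert probability zero. Thus $1-V(\pi)\le2(J(\pi^\star)-J(\pi))$. Hoeffding's maximal inequality gives
$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\le\mathbb E\max_\pi(\widehat J(\pi)-J(\pi))\le\sqrt{\log K/(2n)}.$$

**(b)** Let $a=1/(C-1)$, so that $(1-\gamma)a=\gamma$. Let $\mu_0$ and $\mu_1$ be the normalized positive and negative parts of $\nu_{k,a}$. Their first $k$ moments agree, $\mu_1$ is supported in $[a,1]$, and $\mu_0(\{0\})=2/(1+\Gamma_k(a))$.

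Take $M=2$ and $p_0=1-p_1-p_2$. Let $\Lambda_1$ be the equal mixture of
$$(p_1,p_2)=(\gamma,(1-\gamma)u),\ u\sim\mu_0,\qquad\text{and}\qquad(p_1,p_2)=((1-\gamma)u,\gamma),\ u\sim\mu_1.$$
Define $\Lambda_2$ by exchanging $\mu_0$ and $\mu_1$. Multinomial probabilities have degree at most $k$ in $u$, so $P_{\Lambda_1}=P_{\Lambda_2}$. Apply Lemma 2 with $h=0$ and $\eta=\mu_0(\{0\})/2$, and use (5).

**(c)** Let $M=\min\{K,\lfloor C\rfloor\}$. Take $\mathcal D$ uniform on $[S]$ and $\mathcal Y=[M]\times[S^2]$. Student $i$ is uniform on $\{i\}\times[S^2]$.

Draw $\sigma\in[M]$ uniformly. For each prompt and each $i\ne\sigma$, draw a list of $S$ independent uniform elements of $[S^2]$. The expert chooses the first coordinate $i$ uniformly. If $i=\sigma$, it chooses the second coordinate uniformly from $[S^2]$. Otherwise it reads a uniformly random position of the corresponding list. With the support indicator as reward, this instance is $M$-covered.

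Except with probability $O_{n,k}(1/S)$, no prompt repeats, including the test prompt, and no list position is read twice. Up to this error, the demonstrations are uniform on $\mathcal Y$ and independent of $\sigma$ and of the test prompt's lists. The learner then chooses first coordinate $\sigma$ with probability $1/M$. Any other response is correct with probability at most $1/S$. Let $S\to\infty$. ∎

### A.3 Proof of the Lower Bound in Theorem 2

Fix $M\ge2$ and $\beta\in(0,1)$. Consider any sequence of parameters with
$$K\ge M,\qquad C,\ell,k\to\infty,\qquad k=o(C\ell).\tag{6}$$
We will show that
$$\mathfrak R\ge(1-o(1))\,\frac{1-1/M}{1+\beta}\,\operatorname{sech}^2\!\Big((1+o(1))\frac{1+\beta}{\sqrt{1-\beta}}\,\frac{m_\star}{\sqrt C}\Big).\tag{7}$$
All statements below hold far enough along the sequence, and implicit constants may depend on $M$ and $\beta$. Set
$$a=\frac\gamma{1-\beta},\qquad w=\lceil\beta k\rceil,\qquad\bar k=k+w,\qquad m=\Big\lceil\frac{m_\star\bar k}k\Big\rceil\le\bar k,\qquad T=\Gamma_m(a).$$
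By (5), $\log T=O(m/\sqrt C)$. By (2) and (6), this is both $o(k)$ and $o(\ell)$.

**Step 1: two laws for one response.** Let $\nu=\nu_{m,a}$ and
$$\tau=\sum_{j=0}^k\Big|\int(1-u)^wb_{j,k}(u)\,d\nu(u)\Big|.$$
For suitable signs, $\tau=\int g\,d\nu$, where $g(u)=(1-u)^w\sum_j\pm b_{j,k}(u)$. This polynomial has degree at most $\bar k$ and satisfies $|g(z)|\le\Phi(z)^{\bar k}$.

If $m_\star=k$, then $m=\bar k$ and $\tau=0$. Otherwise $2kI(m_\star/k)=\ell$, and so $\bar kI(m/\bar k)\ge(1+\beta)\ell/2$. Since $\nu$ annihilates polynomials of degree at most $m$, (F2) gives
$$\tau\le3\|\nu\|\inf_{\lambda>0}e^{-m\lambda}\cosh^{\bar k}\lambda=3(1+T)e^{-\bar kI(m/\bar k)}.$$
In both cases,
$$\tau^2\le e^{-(1+\beta)\ell+o(\ell)}.\tag{8}$$

Let $\kappa=\int(1-u)^wd\nu$, so that $|\kappa|\le\tau\le1/2$. The signed measure $(1-u)^w\nu-\kappa\delta_0$ has total mass zero. Write its Jordan decomposition as $Z(\mu_0-\mu_1)$, where $\mu_0,\mu_1$ are probability measures.

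Its atom at zero is $1-\kappa$, and its negative part is dominated by that of $\nu$. Hence $1/2\le Z\le(1+T)/2$, and $\mu_1$ is supported in $[a,1]$. Furthermore,
$$\mu_0(\{0\})\ge\frac{2(1-\tau)}{1+T},\qquad\sum_j\Big|\int b_{j,k}\,d(\mu_0-\mu_1)\Big|\le\frac{\tau+|\kappa|}Z\le4\tau.\tag{9}$$
Since $(1-u)^we^{wu}\le1$, we also have
$$\int e^{wu}\,d\mu_i\le\frac{1+T+|\kappa|}Z\le5T\qquad(i=0,1).\tag{10}$$

**Step 2: many responses.** For $i\in[M]$, draw independent variables $u_i\sim\mu_1$ and $u_j\sim\mu_0$ for $j\ne i$. Let $\Lambda_i^0$ be the law of
$$p_j=u_j\prod_{l<j}(1-u_l)\quad(j\in[M]),\qquad p_0=\prod_{l\le M}(1-u_l),$$
and put $P_i^0=P_{\Lambda^0_i}$. For $j\in[M]\setminus\{i\}$ we have $\Lambda_i^0(p_j=0)\ge\mu_0(\{0\})$.

To sample from $p$, flip coins with biases $u_1,\dots,u_M$ and return the index of the first head, or $0$ if there is none. The count vector $\mathbf N=(N_0,\dots,N_M)$ is therefore a function of an $M\times k$ array of coins. The rows are independent, and each row is uniform given its number $X_j$ of heads.

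At most two rows change law between hypotheses $i$ and $1$. So (9) gives
$$\|P_i^0-P_1^0\|\le8\tau.\tag{11}$$

Next, $N_j\le X_j$, and $\mathbb E(1+\beta)^{X_j}=\mathbb E(1+\beta u_j)^k\le5T$ by (10). Let $L=\lceil2\ell/\log(1+\beta)\rceil$, and let $\mathcal N$ be the set of count vectors with $N_1,\dots,N_M\le L$. Markov's inequality gives
$$P_i^0(\mathcal N^c)\le5MTe^{-2\ell}.\tag{12}$$

Finally, if $u_l\le\beta/M$ for all $l<i$, then $p_i\ge a(1-\beta)=\gamma$. By (10),
$$\Lambda_i^0(p_i<\gamma)\le v:=5MTe^{-\beta^2k/M}.\tag{13}$$

**Step 3: restoring coverage.** Let $\bar p=(0,\frac1M,\dots,\frac1M)$ and $\phi_t(p)=(1-t)p+t\bar p$. For $t\in[M\gamma,1]$, the map $\phi_t$ sends $\Delta$ into
$$\Delta_\gamma=\{p\in\Delta:\ p_1,\dots,p_M\ge\gamma\}.$$
Take the nodes $t_j$ and weights $\alpha_j$ of Lemma 1 for degree $k$ on $[M\gamma,1]$. Their total absolute weight is
$$A=\Gamma_k(M\gamma)=e^{O(k/\sqrt C)}=e^{o(k)}.$$
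In particular, $vAT\to0$.

Write $\Lambda_i^0=G_i+F_i$, where $F_i$ is the restriction to $\{p_i<\gamma\}$. Using pushforward measures, define
$$\widetilde F_i=\sum_j\alpha_j\,(\phi_{t_j})_\#F_i.$$
This signed measure is supported in $\Delta_\gamma$ and has $\|\widetilde F_i\|\le Av$. Each multinomial probability at $\phi_t(p)$ is a polynomial of degree at most $k$ in $t$, and $\phi_0(p)=p$. Hence $P_{\widetilde F_i}=P_{F_i}$. In particular, $\widetilde F_i$ and $F_i$ have the same total mass.

We now add a common component, which restores positivity and will also control the Hellinger distance. Let $U$ be the law of $\phi_{M\gamma}(\mathbf N/k)$ for $\mathbf N$ uniform in $\mathcal N$. Put
$$W=\beta U+\sum_{j=1}^M|\widetilde F_j|,\qquad\Lambda_i=\frac{G_i+\widetilde F_i+W}{1+\|W\|}.$$
Each $\Lambda_i$ is a finitely supported probability measure with $\Lambda_i(p_i\ge\gamma)=1$, and
$$P_{\Lambda_i}=\frac{P_i^0+P_W}{1+\|W\|}.\tag{14}$$
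For $j\in[M]\setminus\{i\}$, (9) and (13) give
$$\Lambda_i(p_j=0)\ge\frac{\mu_0(\{0\})-v}{1+\beta+MAv}\ge\frac{1-o(1)}{1+\beta}\cdot\frac2{1+T}.\tag{15}$$

**Step 4: the Hellinger distance.** Let $\psi(j)=j^je^{-j}/j!$, with $\psi(0)=1$. This sequence is decreasing, and $\psi(L)\ge1/(e\sqrt L)$. For $\mathbf N\in\mathcal N$, the probability of $\mathbf N$ under $\operatorname{Mult}(k,\mathbf N/k)$ is
$$\frac{\prod_{j=0}^M\psi(N_j)}{\psi(k)}\ge\prod_{j=1}^M\psi(N_j)\ge(e\sqrt L)^{-M}.$$
We have $\phi_{M\gamma}(p)\ge(1-M\gamma)p$ coordinatewise, and $|\mathcal N|\le(L+1)^M$. Therefore
$$\min_{\mathbf N\in\mathcal N}P_U(\mathbf N)\ge(L+1)^{-M}(1-M\gamma)^k(e\sqrt L)^{-M}=e^{-o(\ell)},$$
where we used $L=O(\ell)$ and $k\gamma=o(\ell)$.

Use (14) and split the sum between $\mathcal N$ and its complement. By (11), (12) and (8),
$$H^2(P_{\Lambda_i},P_{\Lambda_1})\le\sum_{\mathbf N}\frac{(P_i^0-P_1^0)^2}{P_i^0+P_1^0+\beta P_U}\le\frac{64\tau^2}{\beta}e^{o(\ell)}+10MTe^{-2\ell}=o(e^{-\ell}).$$
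Lemma 2, (15) and (5) now give
$$\mathfrak R\ge(1-o(1))\frac{1-1/M}{1+\beta}\operatorname{sech}^2(m\operatorname{artanh}\sqrt a).$$
By (2), $m_\star\to\infty$, so $m\sim(1+\beta)m_\star$. This proves (7).

**Step 5: uniformity.** Suppose the lower bound of Theorem 2 fails for some $\delta$ and every $c$. Then it fails along a sequence with $C,\ell\to\infty$ and $k=o(C\ell)$.

Take $\beta=\delta/4$, and pass to a subsequence on which $M=\min\{K,\lceil4/\delta\rceil\}$ is constant. Then
$$\frac{1+\beta}{\sqrt{1-\beta}}<1+\delta,\qquad\frac{1-1/M}{1+\beta}\ge\Big(1-\frac\delta2\Big)\Big(1-\frac1K\Big).$$
If $k\ge C^{1/4}$ along a further subsequence, (7) gives a contradiction. Otherwise increase $k$ to $\lceil C^{1/4}\rceil$, which cannot increase the risk. Now (7) applies and its $\operatorname{sech}^2$ factor tends to one, again giving a contradiction. ∎

### A.4 Proofs of Theorem 4 and the Upper Bound in Theorem 2

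**Lemma 3 (Size of the scores).** Let $\delta\in(0,1)$ and $k'=(1-\delta)k$. If $f=\sum_js_jb_{j,k}$ has degree at most $m\le k'$ and $|f|\le1$ on $[0,1]$, then
$$\max_j|s_j|\le\frac2{\sqrt\delta}\,e^{k'I(m/k')}.$$

*Proof.* Put $B_0=e^{k'I(m/k')}$. By (F1) and the definition of $I$, we have $|f(z)|\le B_0\Phi(z)^{k'}$ on $\mathbb C$. The coefficients $s_0=f(0)$ and $s_k=f(1)$ satisfy the claim, so let $0<j<k$ and $p=j/k$.

For $\omega=e^{i\theta}$, put $D=1-p+p\omega$. When $D\ne0$,
$$\sum_ls_lb_{l,k}(p)\,\omega^l=D^kf(p\omega/D),\qquad\Phi(p\omega/D)=1/|D|.$$
So the sum has modulus at most $B_0|D|^{\delta k}$. By continuity this also holds when $D=0$. For $|\theta|\le\pi$,
$$|D|^2=1-4p(1-p)\sin^2(\theta/2)\le e^{-4p(1-p)\theta^2/\pi^2}.$$
Extracting the $j$th Fourier coefficient gives
$$|s_j|\,b_{j,k}(p)\le\frac{B_0}{2\pi}\int_{\mathbb R}e^{-2\delta kp(1-p)\theta^2/\pi^2}d\theta=B_0\sqrt{\frac\pi{8\delta kp(1-p)}}.$$
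Apply (F3) and $\sqrt\pi<2$. ∎

**Proof of Theorem 4.** Write $f=f_m$, $J=J_f$, $\widehat J=\widehat J_f$ and $\eta=\operatorname{sech}^2(m/\sqrt C)$. The polynomial $T_m$ is bounded by one on $[-1,1]$ and nondecreasing on $[1,\infty)$. Together with (5) and $\operatorname{artanh}t\ge t$, this gives
$$f(0)=0,\qquad0\le f\le1\text{ on }[0,1],\qquad f\ge1-\eta\text{ on }[\gamma,1].$$

Applying (F1) to $2f-1$ gives $f(p)\le m^2p$. Thus $f(p)\le r+m^2p(1-r)$ for all $r\in[0,1]$. Substitute $p=\pi^{\rm e}(y|x)$ and $r=r(x,y)$, average under $\pi$, and bound $\pi(y|x)$ by one in the last term. We obtain
$$J(\pi)\le V(\pi)+m^2(1-V(\pi^{\rm e}))\quad\text{for every }\pi.\tag{16}$$
The lower bound on $f$ gives
$$J(\pi^\star)\ge1-\eta-\Pr_{x\sim\mathcal D,\,y\sim\pi^\star}[\pi^{\rm e}(y|x)<\gamma].\tag{17}$$

Since $m\le(1-\delta)m_\star$, Lemma 3 bounds the scores by $B=2\delta^{-1/2}e^{(1-\delta)\ell/2}$. So $\widehat J(\pi)$ is an average of $n$ independent variables in $[-B,B]$ with mean $J(\pi)$. Hoeffding's maximal inequality yields
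$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\le\mathbb E\max_\pi(\widehat J(\pi)-J(\pi))\le B\sqrt{2\log K/n}=\sqrt{8/\delta}\;e^{-\delta\ell/2}.$$
Combine this with (16) and (17). ∎

**Proof of the upper bound in Theorem 2.** Take $m=\lfloor(1-\delta)m_\star\rfloor$ and $\xi=e^{-\delta\ell/4}$, and keep the notation above. On a covered instance, (16) and (17) read $J\le V$ and $J(\pi^\star)\ge1-\eta$.

Output a uniformly random member of $\{\pi\in\Pi:\widehat J(\pi)\ge1-\eta-\xi\}$, or any policy if this set is empty. We have
$$\mathbb E\max_\pi|\widehat J(\pi)-J(\pi)|\le B\sqrt{2\log(2K)/n}\le4\xi^2/\sqrt\delta.$$
So all deviations are at most $\xi$, except with probability $4\xi/\sqrt\delta$. When they are, the set contains $\pi^\star$, which has error zero, and each other member has error at most $\eta+2\xi$. Hence
$$\mathfrak R\le(1-1/K)(\eta+2\xi)+4\xi/\sqrt\delta.$$

By (2), $\eta\ge e^{-2m_\star/\sqrt C}\ge e^{-2\sqrt c\,\ell}$. If $2\sqrt c\le\delta/8$, then $\xi/\eta\le e^{-\delta/(8c)}$. Also, $\log\operatorname{sech}^2$ is $2$-Lipschitz, so
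$$\eta\le e^{2\sqrt c}\operatorname{sech}^2\big((1-\delta)m_\star/\sqrt C\big).$$
Since $1-1/K\ge1/2$, the bound follows for small enough $c$. ∎

### A.5 Remaining Proofs

**Proof of (3).** For the upper bound, minimize the fraction $\widehat L(\pi)$ of training prompts at which $\pi(x_i)$ is not demonstrated. Its mean $L(\pi)$ satisfies $1-V(\pi)\le L(\pi)$ and $L(\pi^\star)\le e^{-k/C}$.

A Bernoulli variable $X$ with mean $L$ has $\mathbb Ee^{-X}\le e^{-L/2}$. Thus $\mathbb Ee^{n(L(\pi)/2-\widehat L(\pi))}\le1$, and so $\mathbb E\max_\pi(L(\pi)/2-\widehat L(\pi))\le\log K/n$. It follows that $\mathbb EL(\hat\pi)\le2L(\pi^\star)+2\log K/n$.

The lower bound is the standard one for realizable classification. Take $d=\lfloor\log_2K\rfloor\ge\frac12\log K$ prompts of mass $\zeta=\min\{1/d,1/(2n)\}$ each, and one more prompt with the remaining mass. The students realize all binary labelings of the $d$ prompts and agree on the last one. The expert is a uniformly random student, and the reward is agreement with the expert. Each of the $d$ prompts is unseen with probability at least $1/2$, and the learner then errs on it with probability $1/2$. The risk is at least $d\zeta/4$. ∎

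**Proof of Theorem 3.** For the upper bound, use (3) with $k=\lceil C\log(4/\varepsilon)\rceil$ and $n=\lceil4\log K/\varepsilon\rceil$.

Conversely, suppose $\mathfrak R\le\varepsilon$, and let $c$ be the constant of Theorem 2 for $\delta=1/2$. Take $C_0\ge1/c$. For small enough $\varepsilon_0$, (3) gives
$$\ell\ge\ell_0:=\log\frac1{16\varepsilon}\ge\max\{1,1/c\}.$$
If $k>cC\ell$, then $nk\ge c\,C\log K\cdot\ell_0e^{\ell_0}$, as required.

Otherwise Theorem 2 gives $\varepsilon\ge\frac14e^{-3m_\star/\sqrt C}$. Thus $k\ell\ge m_\star^2\ge C\ell_0^2/9$. Since $e^\ell/\ell$ increases for $\ell\ge1$,
$$nk\ge\frac{C\log K}9\,\ell_0^2\,\frac{e^\ell}\ell\ge\frac{C\log K}9\,\ell_0e^{\ell_0}.\qquad∎$$

**Proof of Proposition 1.** We may assume $n\ge C\log K$. Maximize the average $\widehat J(\pi)$ of
$$X_i(\pi)=\mathbf 1[y_i=\pi(x_i)]\,\min\{C,1/\pi^{\rm e}(y_i|x_i)\}.$$
Its mean is $J_f(\pi)$ for $f(p)=\min\{Cp,1\}$. On a covered instance, $J_f\le V$ and $J_f(\pi^\star)=1$.

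Since $0\le X_i\le C$ and $\mathbb EX_i^2\le C$, we have $\mathbb Ee^{\lambda(X_i-\mathbb EX_i)}\le e^{\lambda^2C}$ for $0<\lambda\le1/C$. The expected error is therefore at most
$$\mathbb E\max_\pi(\widehat J(\pi)-J_f(\pi))\le\frac{\log K}{n\lambda}+\lambda C.$$
Take $\lambda=\sqrt{\log K/(nC)}$. ∎

**Proof of Proposition 2.** Subtracting a constant, assume $s_0=0$. Take responses $\{0,1,2\}$ and the constant students $1$ and $2$. There are two prompts, of masses $2k/C$ and $1-2k/C$.

The expert gives response $1$ probability $\gamma$ at both prompts. It gives response $2$ probability $1/2$ at the first prompt and zero at the second. The remaining mass goes to response $0$, and the reward is the indicator of the expert's support. Student $2$ then has error $1-2k/C$.

Let $F=\sum_js_jb_{j,k}$. Binomial laws conditioned to be positive have monotone likelihood ratios in $p$, so $F(p)/(1-(1-p)^k)$ is nondecreasing. Hence
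$$F(\gamma)\le\frac{1-(1-\gamma)^k}{1-2^{-k}}\,F(1/2)\le\frac{2k}C\,F(1/2).$$
The left side is the expected score of student $1$, and the right side is that of student $2$. ∎
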